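\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}

\title{Deterministic computation of arbitrarily small p-values for the permutation test based on Pearson's correlation coefficient and other statistical tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small p-value is informative only if its relative error is small. Sampling permutations gives such an estimate in time proportional to $1/p$, and for the permutation test based on Pearson's correlation coefficient $p$ can be as small as $1/n!$.

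We give a deterministic algorithm that computes this p-value with relative error $\epsilon$ in time polynomial in the length of the input and in $1/\epsilon$. Nothing is assumed about the data or about the size of $p$. The algorithm applies to every linear permutation statistic with Monge scores. It runs the natural dynamic program over $2^n$ subsets in compressed form. The main part of the analysis shows that, after an explicit rescaling, the vectors of this dynamic program have polynomially bounded nuclear norm, even when the weights carry arbitrary complex phases.
\end{abstract}

\section{Introduction}

Permutation tests are exact, but their p-values must usually be approximated. Droz \cite{Droz} used the fast Fourier transform to accelerate sampling for Pearson's correlation coefficient. For relative error $\epsilon$, his bound is $O(n\log n+\frac{\log n}{p\epsilon^2})$, which is exponential when $p$ is exponentially small. Several methods address small p-values directly \cite{Segal,He,Golikov}, but without a worst-case polynomial bound for a prescribed relative error.

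Such bounds are known for two-sample tests, where one of the two vectors takes only two values. The problem is then a variant of counting knapsack solutions, and dynamic programming gives deterministic approximation schemes \cite{GKMSVV,Vandin}; see \cite{Chen} for the recent state of the knapsack problem. For two general vectors, the dynamic program has to remember a subset of the observations. Its weighted version computes a permanent. Permanents of nonnegative matrices have a randomized approximation scheme \cite{JSV}, while the deterministic guarantees are $e^{o(n)}$ in general \cite{DJ,KLM} and $1+\epsilon$ for dense matrices with comparable nonzero entries \cite{Yi}. None of these results handles a threshold on the total score.

The present article gives a deterministic fully polynomial approximation scheme for the p-value, with no restriction on the two vectors. We know of no earlier scheme of this kind. The degree of the polynomial is large, so the result settles the complexity of the problem and is not offered as a practical method.

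Section \ref{s:main} states the algorithm and the main theorem. Section \ref{s:nuclear} contains the central estimate, whose ingredients are proved in Sections \ref{s:window}, \ref{s:entropy} and \ref{s:corner}. Section \ref{s:solver} turns this estimate into an algorithm, and Section \ref{s:tails} supplies two lemmas on thresholds. Sections \ref{s:app} and \ref{s:cons} treat other tests and conservative p-values.

\subsection{The permutation test for correlation coefficients}

For a matrix of scores $Y$ and $\sigma\in\mathbb S_n$, put $Y(\sigma)=\sum_rY(r,\sigma(r))$. We want to compute $p=\Prob(Y(\sigma)\ge t)$ for a uniform permutation $\sigma$. We say that $Y$ has \emph{Monge scores} if
\[c_{kl}=Y(k,l)+Y(k+1,l+1)-Y(k,l+1)-Y(k+1,l)\ge0\qquad(1\le k,l<n).\]
Pearson's test for $U,V\in\mathbb R^n$ is the case $Y(r,j)=U_rV_j$. Once both vectors are sorted, $c_{kl}=(U_{k+1}-U_k)(V_{l+1}-V_l)\ge0$. Exact computation of $p$ is $\#P$-hard already in this case \cite{Droz}.

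A positive matrix $K$ is \emph{TP2} if $\log K$ has Monge scores. Equivalently, $K(r,j)K(r',j')\ge K(r,j')K(r',j)$ whenever $r\le r'$ and $j\le j'$. Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$ are absolute, and $x\lesssim y$ means $x\le n^{O(1)}y$.

\section{Main result}\label{s:main}

\begin{theorem}\label{t:main}
Given a rational matrix $Y$ with Monge scores, a rational $t$ and $\epsilon\in(0,1)$, Algorithm \ref{a:main} deterministically returns $\hat p$ with $|\hat p-p|\le\epsilon p$. Its running time is polynomial in the length of the input and in $1/\epsilon$.
\end{theorem}

Clear denominators, so that $Y$ and $t$ are integral. The number
\[N_{kl}(\sigma)=\min(k,l)-\#\{r\le k:\sigma(r)\le l\}\]
is a nonnegative integer, and summation by parts gives $Y(\mathrm{id})-Y(\sigma)=\sum c_{kl}N_{kl}(\sigma)$. Let $b=Y(\mathrm{id})-t$. If $b<0$ then $p=0$, so assume $b\ge0$ and put
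\[W(\sigma)=\sum_{k,l}\min(c_{kl},b+1)\,N_{kl}(\sigma).\]
Then $0\le W\le n^3(b+1)$, and the tail event is $\Omega=\{W\le b\}$. For $\beta\ge0$ let $Z_\beta=\sum_\sigma e^{-\beta W(\sigma)}$ and $\mu_\beta(\sigma)=e^{-\beta W(\sigma)}/Z_\beta$. Define
\[\vartheta_\beta=\E_{\mu_\beta}\big[e^{\beta(W-b)}1_{W\le b}\big]=|\Omega|\,e^{-\beta b}/Z_\beta .\]

\begin{algorithm}
\caption{P-value with relative error}\label{a:main}
\begin{algorithmic}
\Require Monge scores $Y$, a threshold $t$ and an accuracy $\epsilon$
\Ensure A number $\hat p$ with $|\hat p-p|\le\epsilon p$
\For{$\beta=\frac{m}{10n^3(b+1)}$ with $m\in\{0,\dots,\lceil10n^3\log(2\,n!)\rceil\}$}
\State Approximate $e^{\beta(W-b)}1_{W\le b}$ by a trigonometric polynomial in $W$ (Lemma \ref{l:fourier}).
\State Evaluate its terms by Theorem \ref{t:engine}, obtaining $\hat\vartheta_\beta$ within $\epsilon/(100n^5)$ of $\vartheta_\beta$.
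\EndFor
\State Choose the $\beta$ with largest $\hat\vartheta_\beta$, and compute $\hat Z_\beta$ with relative error $\epsilon/8$ by Theorem \ref{t:engine}.
\State \Return $\hat p=\hat\vartheta_\beta\hat Z_\beta e^{\beta b}/n!$
\end{algorithmic}
\end{algorithm}

Since $b$ may be exponentially large, the algorithm needs the characteristic function of $W$ at frequencies over an exponential range. The next theorem, proved in Section \ref{s:solver}, therefore allows arbitrary phases. We write $\circ$ for the entrywise product, and we assume that entries can be computed to any precision in time polynomial in the number of bits.

\begin{theorem}\label{t:engine}
Let $K$ be TP2, and let $z$ be a complex matrix with $|z(r,j)|\le1$. A number within $\delta\per K$ of $\per(K\circ z)$ can be computed deterministically in time polynomial in $n$, $1/\delta$ and $\max|\log K(r,j)|$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:main}]
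Let $Y'(r,j)=\sum_{k\ge r,\,l\ge j}\min(c_{kl},b+1)$, so that $W(\sigma)=Y'(\mathrm{id})-Y'(\sigma)$. The matrix $K=\exp(\beta Y')$, taken entrywise, is TP2. Its logarithms are polynomially bounded for every $\beta$ of the grid. Theorem \ref{t:engine} with $z=1$ gives $Z_\beta$ with relative error. With $z=\exp(-\mathbf i\omega Y')$ it then gives $\E_{\mu_\beta}e^{\mathbf i\omega W}$ with additive error.

The function $e^{\beta(W-b)}1_{W\le b}$ is within $\delta$ of a combination of $O(1/\delta)$ functions $1_{W\le b'}$, with total coefficient $O(1)$. Each of these equals $\frac12(1-\sign(2W-2b'-1))$. So Lemma \ref{l:fourier} applies, and the algorithm runs in polynomial time.

It remains to see that some $\vartheta_\beta$ is large. At the last grid point, $\mu_\beta(\Omega^c)\le n!\,e^{-\beta(b+1)}\le\frac12$. Take the first grid point with $\mu_\beta(\Omega)\ge\frac12$. If $\beta=0$, then $\vartheta_\beta\ge\frac12$. Otherwise $\mu_\beta(\Omega)\le e^{1/10}/2$, by the spacing of the grid, and Lemma \ref{l:boundary} gives
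\[\tfrac15\le\mu_\beta(\Omega)\mu_\beta(\Omega^c)\le2n^2\mu_\beta(\partial\Omega)\le2n^2\cdot n^3|\Omega|\,e^{-\beta b}/Z_\beta=2n^5\vartheta_\beta .\]
Here we used that $|\partial\Omega|\le n^3|\Omega|$ and that $W>b$ on $\partial\Omega$. Hence the $\beta$ chosen by the algorithm has $\vartheta_\beta\ge0.08/n^5$, and $\hat\vartheta_\beta$ has relative error at most $\epsilon/8$. Since $p=\vartheta_\beta Z_\beta e^{\beta b}/n!$, the theorem follows.
\end{proof}

\section{The nuclear norm bound}\label{s:nuclear}

From now on $P$ is a positive, doubly stochastic TP2 matrix. A range in an argument denotes a sum, as in $P(\le i,j)=\sum_{r\le i}P(r,j)$. We use the following standard consequences of TP2, and their transposes.
\begin{itemize}
\item[(T1)] The hazard $P(r,j)/P(\ge r,j)$ is nonincreasing in $j$. This remains true after rows are deleted or rescaled.
\item[(T2)] For $r\le r'$, the ratio $P(\le r,j)/P(\le r',j)$ is nonincreasing in $j$. In particular, so is $P(\le r,j)$.
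\end{itemize}
We also use that positive numbers $m_1,m_2,\dots$ satisfy
\begin{equation}\label{e:harm}
\sum_{r\le k}\frac{m_r}{m_{\ge r}}\le1+\log\frac{m_{\ge1}}{m_{\ge k}}.
\end{equation}

For a positive matrix $R$, let $A_i(R)$ be the sum of $\prod_jR(\tau(j),j)$ over the maps $\tau$ from columns to rows under which each of the rows $1,\dots,i$ has exactly one preimage. Put $A_i=A_i(P)$. Thus $1=A_0\ge A_1\ge\dots\ge A_{n-1}=A_n=\per P$.

Fix $0<i<n$. Let $\eta=n^{-2}$ and $x^+=\max(x,\eta)$, and put
\[s_j=P(>i,j),\qquad\bar s_j=1-s_j,\qquad\gamma_j=\frac{\sqrt{\bar s_j^+}}{\bar s_j},\qquad\gamma_j'=\frac{s_j}{\sqrt{s_j^+}},\qquad\gamma(S)=\prod_{j\in S}\gamma_j\prod_{j\notin S}\gamma_j'.\]
The rescaled forward and backward vectors of the dynamic program are
\[F_i^z(S)=\gamma(S)\per\big((P\circ z)[[i],S]\big),\qquad G_i(S)=\gamma(S)^{-1}\per\big(P[[n]\setminus[i],S^c]\big),\]
for $S\subseteq[n]$. Permanents of nonsquare matrices are taken to be zero. For each $c$, a vector $\psi$ indexed by subsets can be read as a matrix indexed by $(S\cap[c],S\setminus[c])$. We let $\|\psi\|_*$ be the largest nuclear norm (sum of singular values) of these matrices. It dominates the Euclidean norm $\|\psi\|$.

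\begin{theorem}\label{t:nuclear}
For $0<i<n$ and every $z$ with entries of modulus at most $1$,
\[\|F_i^z\|_*\lesssim A_i,\qquad A_i\|G_i\|\lesssim\per P,\qquad A_{i-1}\lesssim A_i .\]
\end{theorem}

\subsection{Intuition behind the theorem and its proof}

The first inequality says that $F_i^z$ can be compressed. The second says that compression errors have little effect on the answer. Both must hold up to polynomial factors, although the quantities involved are exponentially small.

Let each column choose a row independently according to $P$. Then $A_i$ is the probability that each of the first $i$ rows is chosen once. A Poisson approximation predicts a factor $1/e$ per row. In a window of rows where some column is never very small, this prediction is an upper bound up to a polynomial factor. Section \ref{s:window} proves this in nuclear norm. The phases do no harm, because each term of a Laplace expansion is bounded in absolute value.

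Over many windows the prediction can be wrong by an exponential factor. We cannot evaluate this error, but we show that the same error appears in the upper and lower bounds. It is measured by a quantity $\Phi(B)$ attached to a corner $B=[k]\times[l]$ of the matrix. Section \ref{s:entropy} gives the lower bounds in terms of $\Phi$. Section \ref{s:corner} gives the matching upper bound, by showing that the influence of a corner decays geometrically as the corner grows.

\begin{proof}[Proof of Theorem \ref{t:nuclear}]
Let $l$ be the first column with $s_l\ge\eta$. It exists because $\sum s_j\ge1$. Let $a\le i$ be the largest integer with $P(\le a,l)\le\eta$, and let $I=\{a+1,\dots,i\}$.

If $I\ne\emptyset$, column $l$ has entries at least $\eta/n$ in some rows $r_1\le a+1$ and $r_2>i$. For $r\in I$, summing the TP2 inequalities gives $P(r,l)\ge P(r_1,l)P(r,\le l)$ and $P(r,l)\ge P(r_2,l)P(r,\ge l)$. So $P(r,l)\ge\eta/(2n)$ on $I$.

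Expand $F_i^z$ according to the matching used by the first $a$ rows, and apply Theorem \ref{t:window} to each term (this is trivial if $I=\emptyset$). We get
\begin{equation}\label{e:expand}
\|F_i^z\|_*\lesssim e^{-(i-a)}\sum_{\pi}\prod_{r\le a}P(r,\pi(r))\gamma_{\pi(r)}\prod_{j\notin\pi([a])}\nu_j,\qquad\nu_j^2=(P(I,j)\gamma_j)^2+\gamma_j'^2,
\end{equation}
where $\pi$ ranges over the injections $[a]\to[n]$. Define $R\ge P$ by
\[R(r,j)=\begin{cases}\gamma_jP(r,j)&r\le a,\ j\ge l,\\ P(r,j)/\sqrt\eta&r>i,\ j<l,\\ P(r,j)&\text{otherwise.}\end{cases}\]
For $j<l$ we have $\gamma_j\le1+\eta$ and $\nu_j\le P(I,j)\gamma_j+s_j/\sqrt\eta\le(1+\eta)R(>a,j)$. For $j\ge l$ we have $\nu_j^2\le1+\eta$ and $R(>a,j)\ge1-\eta$. Hence the sum in \eqref{e:expand} is $O(A_a(R))$.

The total mass of $R-P$ is at most $n\sqrt\eta=1$. Indeed, $s_j/\sqrt\eta<\sqrt\eta$ for $j<l$, and for $j\ge l$, (T2) gives $\gamma_jP(\le a,j)\le\gamma_lP(\le a,l)\le\sqrt\eta$. Theorem \ref{t:corner} now provides a corner $B\subseteq[a]\times[l-1]$ with
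\begin{equation}\label{e:upper}
\|F_i^z\|_*\lesssim e^{\Phi(B)-i}.
\end{equation}
By Lemma \ref{l:var}, $e^{\Phi(B)-i}\le A_i$, which proves the first inequality.

Next, $A_i$ is the scalar product of $F_i^1$ with a product vector. The $j$-th factor of that vector is $(s_j/\gamma_j',1/\gamma_j)$, and its squared norm is at most $1+\eta$. So $A_i=O(\|F_i^1\|)\lesssim e^{\Phi(B)-i}$. Lemma \ref{l:var} also gives $e^{\Phi(B)-i-1}\le A_{i+1}$ and $A_1\ge1/e$. This proves the third inequality.

Finally, reverse the order of both the rows and the columns. This preserves TP2 and turns $G_i$ into $F_{n-i}^1$. So \eqref{e:upper} gives $\|G_i\|\lesssim e^{\Phi(B')-(n-i)}$ for a lower right corner $B'$. The rows of $B'$ exceed $i$. Its columns have $\bar s_j<\eta$, whereas those of $B$ have $s_j<\eta$. Thus $B$ and $B'$ share no row or column, and Lemma \ref{l:var} gives $\per P\ge e^{\Phi(B)+\Phi(B')-n}\gtrsim A_i\|G_i\|$.
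\end{proof}

\section{Permanents on a window}\label{s:window}

In this section $I$ is a nonempty set of rows, and $l$ is a column with $P(r,l)\ge\eta/(2n)$ for all $r\in I$. We put $Q(r,j)=P(r,j)/P(I,j)$.

\begin{lemma}\label{l:bregman}
For $X\subseteq I$ and $S\subseteq[n]$, we have $\per Q[X,S]\lesssim e^{-|S|}\prod_{r\in X}\big(Q(r,S)+2/n\big)$.
\end{lemma}
\begin{proof}
Assume $|X|=|S|$, and suppose first that all columns of $S$ are at least $l$. Divide row $r$ of $Q[X,S]$ by $\rho_r=Q(r,S)+1/n$. The new column sums add up to at most $|S|$, so their product is at most $1$. Normalize the columns, and let each choose a row of $X$ independently.

Reveal the rows in increasing order. Each remaining column $j$ chooses $r$ with its hazard $\lambda_{rj}$. By (T1), $\lambda_{rj}$ is at most the hazard $\lambda_r$ of the vector $(P(r,l)/\rho_r)_{r\in X}$. By \eqref{e:harm}, $\sum\lambda_r=O(\log n)$. Let $x$ be the sum of $\lambda_{rj}$ over the remaining columns. The conditional probability that exactly one of them chooses $r$ is at most $e^{\lambda_r}xe^{-x}\le e^{\lambda_r-1}$. Therefore $\per Q[X,S]\lesssim e^{-|S|}\prod\rho_r$.

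If all columns of $S$ are smaller than $l$, reveal the rows in decreasing order instead. In general, split $S$ at $l$ and sum the product of the two bounds over the splittings of $X$.
\end{proof}

\begin{theorem}\label{t:window}
Let $x_j,x_j'\ge0$ and $\psi(S)=\per((Q\circ z)[I,S])\prod_{j\in S}x_j\prod_{j\notin S}x_j'$. Then
\[\|\psi\|_*\lesssim e^{-|I|}\prod_j(x_j^2+x_j'^2)^{1/2}.\]
\end{theorem}
\begin{proof}
We may assume $x_j^2+x_j'^2=1$. Fix $c$. The Laplace expansion gives $\psi=\sum_{X\subseteq I}u_X\otimes v_X$ with $\|u_X\|^2\le\E_S\per(Q[X,S])^2$, where $S$ contains each $j\le c$ independently with probability $x_j^2$. The vector $v_X$ satisfies the same bound with the rows $I\setminus X$ and the columns $j>c$.

Let $\lambda_r$ be the sum of the hazards of column $l$ at $r$, taken within $I$ in increasing and in decreasing order. By (T1) and \eqref{e:harm}, $Q(r,j)\le\lambda_r$ for every $j$, and $\sum\lambda_r=O(\log n)$. Let $\Xi$ be a uniformly random subset of $[n]$, and put
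\[\rho_r=2Q(r,S\cap\Xi)+2\lambda_r+2/n .\]
If $y$ is a sum of independent variables $y_j\in[0,\lambda]$ and $\kappa>0$, then $\E\frac{y_j}{y+\kappa}\ge\E y_j\,\E\frac1{y+\lambda+\kappa}$. Summing over $j$ gives $\E\frac{\E y+\kappa}{y+\lambda+\kappa}\le1$. With Jensen's inequality, this yields
\[\E_\Xi\log\rho_r\ge\log(Q(r,S)+2/n).\]
Moreover, $\E_\Xi\sum_{r\in I}\rho_r=|S|+O(\log n)$. So Lemma \ref{l:bregman} gives
\[\per Q[X,S]\lesssim\exp\big(\E_\Xi\log f_X\big),\qquad\text{where }f_X=\prod_{r\in X}\rho_r\prod_{r\in I}e^{-\rho_r}.\]

Finner's inequality \cite{Finner} states that $\E\prod f_\Xi^{\alpha_\Xi}\le\prod(\E f_\Xi)^{\alpha_\Xi}$ under the following conditions: the coordinates are independent, $f_\Xi\ge0$ depends only on those in $\Xi$, and the weights $\alpha_\Xi\ge0$ satisfy $\sum_{\Xi\ni j}\alpha_\Xi=1$ for all $j$. Taking $\alpha_\Xi=2\cdot2^{-n}$ and using the AM--GM inequality, we obtain $\|u_X\|\lesssim\E_{S,\Xi}f_X$. Bound $v_X$ in the same way, with independent variables $\rho_r'$. Then
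\[\sum_X\|u_X\|\|v_X\|\lesssim\E\prod_{r\in I}(\rho_r+\rho_r')e^{-(\rho_r+\rho_r')}\le e^{-|I|}.\qedhere\]
\end{proof}

\section{Entropy of matchings}\label{s:entropy}

We view rows and columns as vertices and entries as edges. A \emph{fractional matching} is a matrix $q\ge0$ whose \emph{holes} $h_v=1-\sum_{e\ni v}q_e$ are nonnegative. Let $\Ent(q)$ be the largest entropy of a random matching with edge probabilities $q$. This function is continuous and concave. Define
\[\Delta(q)=\Ent(q)+\sum_eq_e\log q_e+\sum_vh_v\log h_v+\sum_eq_e .\]
Clearly $\Delta(0)=0$, and $\Delta$ is additive over fractional matchings with no vertex in common. The monotonicity in the next lemma is a form of the correlation argument that Csikv\'ari \cite{Csikvari} and Lelarge \cite{Lelarge} used for lower bounds on permanents.

\begin{lemma}\label{l:delta}
\begin{enumerate}
\item[(a)] If all holes are positive and $e=vw$ has $q_e>0$, then
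\[0\le\frac{\partial\Delta}{\partial q_e}=\log\Big(1+\frac{\kappa_{vw}}{h_w}\Big)\le\log\frac1{h_v},\]
where $\kappa_{vw}\ge0$ and $\sum_w\kappa_{vw}\le1$.
\item[(b)] $\Delta$ is nondecreasing. Adding edges of total mass $x$ at a vertex with hole $1$ increases it by at most $x$. In particular, $0\le\Delta\le n$.
\item[(c)] $\Ent(q)+\frac12\sum_vh_v\log h_v$ is concave.
\item[(d)] $\Delta((1-1/n)q)\ge\Delta(q)-O(\log n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The law of largest entropy gives a matching the weight $\prod\omega_e$, for suitable $\omega_e$, and $\partial\Ent/\partial q_e=-\log\omega_e$. Let $X_v$ indicate that $v$ is uncovered. Then $q_e=\omega_e\E X_vX_w$, so
\[\partial\Delta/\partial q_e=\log\frac{\E X_vX_w}{h_vh_w}\le\log\frac1{h_v}.\]
Put $\kappa_{vw}=\mathrm{Cov}(X_v,X_w)/h_v$. Take two independent matchings. Given their union, its components are assigned to the two matchings independently and symmetrically. As $v$ and $w$ lie on opposite sides, $\mathrm{Cov}(X_v,X_w)$ is half the probability that they are the two ends of a path of the union. These covariances are nonnegative, and their sum over $w$ is at most $h_v(1-h_v)$.

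(b) Integrate (a), using continuity at the boundary and $\int_0^x\log\frac1{1-u}\,du\le x$.

(c) Let $\mathcal Z_\omega(y)$ be the sum over matchings of $\prod\omega_e\prod_{j\text{ uncovered}}y_j$, with one variable per column. This polynomial is real stable \cite{HL} and has nonnegative coefficients. Such polynomials are log-concave on the positive orthant \cite{Garding,BBL}. By the duality for maximum entropy,
\[\Ent(q)+\sum_{\text{columns }j}h_j\log h_j=\inf_\omega\Big(\log\mathcal Z_\omega\big((h_j)_j\big)-\sum_eq_e\log\omega_e\Big),\]
and the right side is concave in $q$. Average this with the same statement for rows.

(d) Concavity and $\Ent\le n\log(n+1)$ show that $\Ent$ decreases by $O(\log n)$. The two edge sums decrease by $O(1)$. Each term $h_v\log h_v$ changes by $O(n^{-1}\log n)$.
\end{proof}

Let $D(x\|y)=x\log(x/y)-x+y$. It is nonnegative, jointly convex and homogeneous, hence subadditive. For matrices it is summed over the entries, and a subscript restricts the sum. We write $q|_B$ for $q$ with the entries outside $B$ set to zero.

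\begin{definition}
For a rectangle $B$ of entries, $\Phi(B)$ is the maximum of $\Delta(q|_B)-D(q\|P)$ over the doubly stochastic matrices $q$ that equal $P$ outside $B$. A matrix $q\ge0$ is \emph{$a$-admissible} if all its columns and its first $a$ rows have sum $1$. We write $q_{\le a}$ for its restriction to these rows.
\end{definition}

\begin{lemma}\label{l:var}
For a positive matrix $R$ of total mass $|R|$,
\[a+\log A_a(R)=|R|-n+\max_{q\ a\text{-admissible}}\big(\Delta(q_{\le a})-D(q\|R)\big).\]
Consequently $A_a\ge e^{\Phi(B)-a}$ if $B$ lies in the first $a$ rows. Also $\per P\ge e^{\Phi(B)+\Phi(B')-n}$ if $B$ and $B'$ share no vertex.
\end{lemma}
\begin{proof}
The number $\log A_a(R)$ is the maximum of entropy plus expected logarithmic weight over random maps $\tau$ of the required kind. For given marginals $q$, the largest entropy is $\Ent(q_{\le a})+\sum_j\sum_{r>a}q(r,j)\log\frac{h_j}{q(r,j)}$, where $h_j=q(>a,j)$. Substituting the definition of $\Delta$ gives the formula. For the consequences, insert the maximizer of $\Phi(B)$, or the two maximizers together, and use monotonicity and additivity of $\Delta$.
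\end{proof}

\section{The corner bound}\label{s:corner}

\begin{theorem}\label{t:corner}
Let $0\le a<n$, and let $l_*$ be a column with $P(\le a,l_*)\le\frac14$. Let $R\ge P$ satisfy $|R-P|\le1$. Suppose that $R$ is obtained from $P$ by multiplying
\begin{itemize}
\item the entries with $r\le a$ and $j\ge l_*$ by factors depending only on $j$, and
\item the entries with $r>a$ and $j<l_*$ by factors depending only on $r$.
\end{itemize}
Then some corner $B\subseteq[a]\times[l_*-1]$, possibly empty, satisfies $a+\log A_a(R)\le\Phi(B)+O(\log n)$.
\end{theorem}

We construct a chain of corners and prove two inequalities along it. They are combined by an iteration similar to the hole-filling argument for elliptic equations.

\subsection{A path through the matrix}

Start at $(1,1)$. At the position $(k,l)$, put $x=P(\le k,l)$ and $y=P(k,\le l)$. If $x\le y$, take a \emph{row step} to $(k+1,l)$, at cost $P(k,l)/P(\ge k,l)$. Otherwise take a \emph{column step} to $(k,l+1)$, at cost $P(k,l)/P(k,\ge l)$. The path stays in the matrix until it reaches $(n,n)$, where we stop it.

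A position on the path is an \emph{anchor} if $x,y>\frac14$. For an anchor, sum the inequality $P(r,j)P(k,l)\ge P(r,l)P(k,j)$ over $r\le k$ and $j\le l$. This gives $P(k,l)\ge1/(16n)$.

The \emph{cross ratio} of two positions $(k,l)$ and $(k',l')$ is $\frac{P(k,l)P(k',l')}{P(k,l')P(k',l)}$. Mark the first anchor. Then repeatedly mark the next anchor whose cross ratio with the last marked one is at least $2n^2$. Let $(k_m,l_m)$ be the marked anchors, and put $B_m=[k_m]\times[l_m]$ and $B_0=\emptyset$.

Let $M$ be the last index with $k_M\le a$, or $0$ if there is none. By (T2), $l_M<l_*$, so $R=P$ on $B_M$.

\begin{lemma}\label{l:path}
The marked anchors cut the path into pieces of cost $O(\log n)$ each.
\end{lemma}
\begin{proof}
Consider first a stretch without anchors. A row step there has $x\le\frac14$ and a column step has $y\le\frac14$, so a step from $(k,l)$ costs at most $\frac43P(k,l)$. The initial run of steps of one kind stays in one column or one row, and so costs $O(1)$.

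Put $x^-=P(<k,l)$ and $y^-=P(k,<l)$. A row step makes $x^-\le\frac14$ and, by (T2), does not increase $y^-$. The symmetric statement holds for column steps. So once both kinds of step have occurred, $x^-,y^-\le\frac14$. From then on, the quantity
\[N=P(<k,\ge l)+P(\ge k,<l)\]
increases at each step by $1-2y^-$ or $1-2x^-$, hence by at least $\frac12$. TP2 gives $P(k,l)P(\ge k,<l)\le P(k,<l)P(\ge k,l)\le1$, and similarly for the other term of $N$. So $P(k,l)\le2/N$, and the stretch costs $O(\log n)$.

Now let $(k,l)$ be marked, and let $(k',l')$ be the last anchor whose cross ratio with it is below $2n^2$. Then $P(k',l)P(k,l')\ge1/(512n^4)$. By (T1), the row steps between these two anchors cost at most $\sum_{r\le k'}P(r,l)/P(\ge r,l)$, which is $O(\log n)$ by \eqref{e:harm}. Column steps are symmetric. The rest of the piece consists of at most one step, of cost at most $1$, and a stretch without anchors.
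\end{proof}

\subsection{Adding edges}

We measure large deviations from a reference value $x$ by
\[d(q,x)=(q-64x)_++\tfrac14(x/2-q)_+ .\]

\begin{lemma}\label{l:add}
For $0\le m\le M$ and every $a$-admissible $q$,
\[\Delta(q_{\le a})\le\Delta(q|_{B_m})+\sum_{e\notin B_m}d(q_e,P_e)+O\big((M-m+1)\log n\big).\]
\end{lemma}
\begin{proof}
Write $B=B_m=[k]\times[l]$. We start from $q|_B$ and add the remaining mass of the first $a$ rows. By continuity, we may use Lemma \ref{l:delta}(a) throughout.

First add the parts $(q_e-64P_e)_+$. Treat each column outside $B$ with its edges to the rows of $B$, and then each row outside $B$ with all its edges. By Lemma \ref{l:delta}(b), $\Delta$ increases by at most the added mass.

It remains to add $y_e=\min(q_e,64P_e)$. We do this in stars, in the following order:
\begin{enumerate}
\item for $r=1,\dots,k-1$, row $r$ with the columns $j>l$;
\item for $j=1,\dots,l-1$, column $j$ with the rows $r>k$;
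\item following the path from $(k,l)$ until it leaves row $a$: for a row step from $(r,j)$, row $r$ with the columns $\ge j$, and for a column step, column $j$ with the rows $\ge r$.
\end{enumerate}
The entry $(k,l)$ and the rows beyond $a$ are omitted. If $m=0$, only the third list is used, starting from $(1,1)$.

The \emph{tail} of an edge $e=(r,j)$ consists of the edges $(r',j)$ with $r'\ge r$ if $e$ belongs to a row star. It consists of the edges $(r,j')$ with $j'\ge j$ if $e$ belongs to a column star. Let $\bar h_e$ be the $P$-mass of the tail. Let $\lambda$ be the largest value of $P_e/\bar h_e$ in a star. By (T1), \eqref{e:harm} and $P(k,l)\ge1/(16n)$, the first two lists have $\sum\lambda=O(\log n)$. In the third list, $\lambda$ is at most the cost of the step. So Lemma \ref{l:path} gives
\[\sum\lambda=O((M-m+1)\log n).\]

Add each star linearly in a time $u\in[0,1]$. Let $v$ be its center and let $e=vw$. The tail of $e$ avoids $B$ and all earlier stars, and $q$ has sum $1$ at the leaf $w$. Therefore
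\[h_w\ge\upsilon_e(u):=(1-u)y_e+\sum_{e'\in\text{tail}(e)\setminus e}y_{e'}.\]
By Lemma \ref{l:delta}(a),
\[\frac{\partial\Delta}{\partial q_e}\le\frac{64\kappa_{vw}}{\bar h_e}+\log_+\frac{\bar h_e}{64\,\upsilon_e(u)}.\]
The first terms contribute at most $64^2\lambda$ per star.

For the second terms, fix the leaf $w$. Let $e_0$ be the first of its edges with $\upsilon_{e_0}(1)<\bar h_{e_0}/64$, if there is one, and put $\bar h=\bar h_{e_0}$. Both $\upsilon$ and $\bar h_e$ decrease along the edges of $w$. So $w$ contributes at most
\[\int_0^{\bar h/64}\log\frac{\bar h}{64\upsilon}\,d\upsilon=\frac{\bar h}{64}.\]
If $P_{e_0}\ge\bar h/2$, the star of $e_0$ has $\lambda\ge\frac12$. All such leaves of one star contribute at most $\sum P_{e_0}/32\le\lambda$. Otherwise the rest of the tail of $e_0$ satisfies
\[\sum(P_e/2-q_e)_+\ge\bar h/4-\bar h/64\ge\bar h/8,\]
so $w$ contributes at most $\frac18\sum_{e\ni w,\,e\notin B}(P_e/2-q_e)_+$. Each edge has two ends, and the lemma follows.
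\end{proof}

\subsection{Closing a corner}

Put $\theta=2^{-11}$.

\begin{lemma}\label{l:scalar}
If $x>0$, $y\ge x/16$ and $q\ge0$, then
\[D\big(y+\theta(q-x)\,\|\,y\big)+\theta\,d(q,x)\le\tfrac\theta2D(q\|x)+\tfrac12D\big(x+\theta(q-x)\,\|\,x\big).\]
In particular, by convexity, $d(q,x)\le D(q\|x)$.
\end{lemma}
\begin{proof}
Take $x=1$ and $u=q-1$. Both sides vanish at $u=0$, so we compare derivatives. For $u>0$ it suffices that
\[(1+16\theta u)^2e^{2d'}\le(1+u)(1+\theta u),\]
where $d'=0$ for $u<63$ and $d'=1$ for $u>63$. This follows by expanding and using $e^2<8$. For $-1<u<0$ the reverse inequality suffices, where $d'=0$ for $u>-\frac12$ and $d'=-\frac14$ for $u<-\frac12$. It follows from $(1+16\theta u)^2\ge1+32\theta u$ and $e^{-1/2}(1-32\theta)>\frac12$.
\end{proof}

\begin{lemma}\label{l:close}
For $0\le m<M$ and every $a$-admissible $q$,
\[\theta\Big(\Delta(q|_{B_m})-D(q\|R)+\sum_{e\notin B_m}d(q_e,R_e)\Big)\le\Phi(B_{m+1})-(1-\theta)\Phi(B_m)+O(\log n).\]
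\end{lemma}
\begin{proof}
Write $B=B_m$ and $B'=B_{m+1}=[k]\times[l]$. We mix a little of $q$ into a maximizer for $\Phi(B)$. We then repair the row and column sums inside $B'$ with a matrix of rank one.

\emph{Mixing.} On nonnegative matrices $u$ with sum $1$ at the vertices of $B$, define
\[J(u)=\Delta(u|_B)-D_B(u\|P)-\tfrac12D_{B^c}(u\|R).\]
An edge outside $B$ meets at most one vertex of $B$, and the hole of $u|_B$ at such a vertex $v$ is $h_v=\sum_{e\ni v,\,e\notin B}u_e$. Hence $\sum_vh_v\log h_v-\sum_{e\notin B}u_e\log u_e$ is concave. With Lemma \ref{l:delta}(c), this shows that $J$ is concave.

Let $q^*$ attain $\Phi(B)$, and put
\[\tilde q=(1-\theta)\big((1-\tfrac1n)q^*+\tfrac1nP\big)+\theta q .\]
Since $D(P\|R)\le1$ and $0\le\Delta\le n$, concavity gives
\begin{equation}\label{e:mix}
J(\tilde q)\ge(1-\theta)\Phi(B)+\theta J(q)-2 .
\end{equation}

\emph{The matrix of rank one.} On $B'$ define $H(r,j)=P(r,l)P(k,j)/P(k,l)$. By TP2, $H\le P$. On $B$, the bound on the cross ratio gives $H\le P/(2n^2)$.

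Let $H_v$ be the sum of $H$ at a vertex $v$ of $B'$. Call the edges from $v$ that leave $B'$ its \emph{outer} edges. For a row $r\le k$, TP2, the form of $R$ and the definition of an anchor give
\[R(r,>l)\le\frac{P(r,l)R(k,>l)}{P(k,l)}\le\frac{2P(r,l)}{P(k,l)}\le8H_r .\]
In the same way $R(>k,j)\le8H_j$ for $j\le l$.

Put $H_v'=H_v/2+\theta\sum_{e\text{ outer at }v}(q_e-P_e)$, which is positive. Both $q$ and $P$ have sum $1$ at the vertices of $B'$. So the $H_v'$ have the same total over rows as over columns. Let $H'$ be the matrix of rank one on $B'$ with these row and column sums, and set
\[q'=\tilde q-H/2+H'\quad\text{on }B',\qquad q'=P\quad\text{elsewhere.}\]
Then $q'$ is doubly stochastic. On $B$ we have $\tilde q\ge P/(2n)$, and so $q'\ge(1-1/n)\tilde q$ there. Lemma \ref{l:delta}(b) and (d) give
\begin{equation}\label{e:deltaq}
\Delta(q'|_{B'})\ge\Delta(\tilde q|_B)-O(\log n).
\end{equation}

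\emph{The cost of the repair.} Subadditivity and a direct computation for matrices of rank one give
\begin{align*}
D(q'\|P)&\le D_{B'}(\tilde q-H/2\,\|\,P-H/2)+D(H'\|H/2),\\
D(H'\|H/2)&=\sum_vD(H_v'\|H_v/2)-D\big(|H'|\,\big\|\,|H|/2\big)\le\sum_vD(H_v'\|H_v/2).
\end{align*}
For $e\in B$ and $0\le y\le H_e/2$, the derivative of $D(\tilde q_e-y\|P_e-y)$ in $y$ is $\rho-1-\log\rho$. Here $\rho=(\tilde q_e-y)/(P_e-y)$ lies in $[1/(4n),2\tilde q_e/P_e]$. Since $H_e\le P_e/(2n^2)$, the edges of $B$ cost at most $D_B(\tilde q\|P)+O(1)$ in total.

For $e\in B'\setminus B$ put $y_e=P_e-H_e/2$. For outer edges, define $y_e$ by dividing $H_v/2$ among the outer edges of $v$ in proportion to $R$. For the remaining edges outside $B$, put $y_e=R_e$. In all cases $y_e\ge R_e/16$. By subadditivity and nonnegativity of $D$,
\[D(q'\|P)\le D_B(\tilde q\|P)+O(1)+\sum_{e\notin B}D\big(y_e+\theta(q_e-P_e)\,\|\,y_e\big).\]
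Apply Lemma \ref{l:scalar} with $x=R_e$. The lemma has $q_e-R_e$ in two places where we need $q_e-P_e$. By convexity and $q_e\le1$, this change costs at most $2\delta_e\log(1+16/\delta_e)$, where $\delta_e=R_e-P_e$. As $\sum\delta_e\le1$, these errors add up to $O(\log n)$. Thus
\[D(q'\|P)\le D_B(\tilde q\|P)+\tfrac12D_{B^c}(\tilde q\|R)+\tfrac\theta2D_{B^c}(q\|R)-\theta\sum_{e\notin B}d(q_e,R_e)+O(\log n).\]
Combine this with $\Phi(B')\ge\Delta(q'|_{B'})-D(q'\|P)$, \eqref{e:deltaq} and \eqref{e:mix}. Since $R=P$ on $B$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:corner}]
Let $q$ attain the maximum in Lemma \ref{l:var}, and put $g_m=a+\log A_a(R)-\Phi(B_m)$. Replacing $d(q_e,P_e)$ by $d(q_e,R_e)$ in Lemma \ref{l:add} changes the sum by $O(1)$. So Lemmas \ref{l:add} and \ref{l:close} give
\[g_{m+1}\le(1-\theta)g_m+O\big((M-m+1)\log n\big)\qquad(0\le m<M).\]
Lemma \ref{l:add} with $m=0$, together with $d\le D$, gives $g_0\le O((M+1)\log n)$. Since $\sum_u(u+2)(1-\theta)^u$ converges, $g_M\le O(\log n)$. Take $B=B_M$.
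\end{proof}

\section{Computing with compressed vectors}\label{s:solver}

A tensor whose ranks across all consecutive cuts are polynomial can be stored as a tensor train. Sums, scalar products, singular value truncations and applications of operators of polynomial rank then take polynomial time \cite{Oseledets}. Temme and Wocjan \cite{TW} used this format for exact permanents of block factorizable matrices. The iteration below is a variant of the thresholded iteration of Bachmayr and Schneider \cite{BS}. It needs only a small residual, so no bound on the condition number is required.

\begin{proof}[Proof of Theorem \ref{t:engine}]
Rescale the rows and columns of $K$ to a doubly stochastic matrix $P$, which is again TP2. The scaling can be computed in time polynomial in $n$, in $\max|\log K|$ and in the number of bits required \cite{KK}. It suffices to treat $P$. Fix $1\le m<n$ and numbers $|\zeta_j|\le1$. We approximate
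\[Z=\sum_{|S|=m}\per\big((P\circ z)[[m],S]\big)\prod_{j\notin S}P(>m,j)\zeta_j\]
to within $\delta A_m$, assuming that we know numbers $\alpha_i$ with $\alpha_i\lesssim A_i\lesssim\alpha_i$ for $i\le m$.

This is enough. For $z=\zeta=1$ we have $Z=A_m$. We can therefore compute $A_1,A_2,\dots$ in turn within a factor $2$. In doing so we use the estimate of $A_{m-1}$ as $\alpha_m$, which Theorem \ref{t:nuclear} permits. Finally, $m=n-1$ and $\zeta_j=z(n,j)$ give $Z=\per(P\circ z)$, with $A_{n-1}=\per P$.

\emph{A linear system.} The vectors $f_i^*=F_i^z/\alpha_i$ satisfy $f_i^*=T_if_{i-1}^*$. The operator $T_i$ projects onto the sets of size $i-1$, adds one column, and updates the scaling. After the projection, it is $\alpha_{i-1}/\alpha_i$ times a sum of $n$ product operators.

The numbers $\gamma_j$ and $\gamma_j'$ are nonincreasing in $i$, so the diagonal factors of these products have norm at most $1$. The factor that adds column $j$ has norm at most
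\[\frac{P(i,j)}{P(\le i,j)\,P(\ge i,j)}\le2 .\]
Hence $\|T_i\|\lesssim1$.

Regard $f=(f_1,\dots,f_m)$ as one tensor, with the index $i$ followed by $n$ binary indices. Put $\mathcal Lf=(f_1,f_2-T_2f_1,\dots,f_m-T_mf_{m-1})$ and $y=(f_1^*,0,\dots,0)$, so that $\mathcal Lf^*=y$. Both $\mathcal L$ and $y$ are explicit and have polynomial ranks. By Theorem \ref{t:nuclear}, some $N=n^{O(1)}$ bounds both $\|\mathcal L\|$ and the nuclear norm of $f^*$ across every cut.

\emph{A small residual suffices.} We have $Z=\langle g_m,f_m^*\rangle$ for the bilinear pairing, where $g_m$ is an explicit product vector restricted to the sets of size $m$. Put $g_{i-1}=T_i^{\top}g_i$. For any $f$,
\[\langle g_m,f_m\rangle-Z=\sum_i\langle g_i,(\mathcal Lf-y)_i\rangle .\]
Let $P'$ be $P$ with its last $n-m$ rows replaced by their average. It is TP2 and doubly stochastic. For $i\le m$, it has the same $A_i$ and the same scaling $\gamma$ as $P$. With $\chi=(n-m)!/(n-m)^{n-m}$, we have $\per P'=\chi A_m$ and, entrywise, $|g_i|\le\alpha_iG_i'/\chi$, where $G_i'$ is the backward vector of $P'$. Theorem \ref{t:nuclear} applied to $P'$ gives $\|g_i\|\lesssim A_m$. Therefore
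\[|\langle g_m,f_m\rangle-Z|\lesssim A_m\|\mathcal Lf-y\| .\]

\emph{Finding a small residual.} Start from $f=0$, and repeat the following $k$ times, with $\tau=N/(2nk)$. Replace $f$ by $f-N^{-2}\mathcal L^*(\mathcal Lf-y)$. Then, at each of the $n$ cuts in turn, discard the singular values below $\tau$. A truncation acts on either side of its cut by a projection, so it does not increase the other ranks.

The gradient step decreases $\|f-f^*\|^2$ by at least $N^{-2}\|\mathcal Lf-y\|^2$. A truncation removes a part $E$ that has operator norm at most $\tau$ and is orthogonal to $f-E$. Thus
\[\|f-E-f^*\|^2=\|f-f^*\|^2-\|E\|^2+2\,\mathrm{Re}\langle E,f^*\rangle\le\|f-f^*\|^2+2\tau N .\]
All the truncations together add at most $N^2$. It follows that $\|f\|\le3N$ throughout, and that some iterate has $\|\mathcal Lf-y\|^2\le2N^4/k$. After each sweep, the ranks are at most $(3N/\tau)^2$. It suffices to take $k=n^{O(1)}/\delta^2$ and to select the iterate with the smallest computed residual.

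These inequalities tolerate inverse polynomial perturbations of $\mathcal L$, $y$, $g_m$ and each iterate. Singular values between $\tau/2$ and $\tau$ may be either kept or discarded. Keeping the tensor trains in orthonormal form, we can therefore round all numbers to polynomially many bits.
\end{proof}

\section{Tails and thresholds}\label{s:tails}

The first lemma adapts to TP2 weights the mountain climbing paths that Dyer, Jerrum and M\"uller \cite{DJM} introduced for monotone graphs. For $\Omega\subseteq\mathbb S_n$, let $\partial\Omega$ be the set of permutations outside $\Omega$ that differ from some element of $\Omega$ in at most three rows.

\begin{lemma}\label{l:boundary}
If $K$ is TP2 and $\mu(\sigma)\propto\prod_rK(r,\sigma(r))$, then $\mu(\Omega)\mu(\Omega^c)\le2n^2\mu(\partial\Omega)$.
\end{lemma}
\begin{proof}
Given $\sigma\in\Omega$ and $\tau\notin\Omega$, we exchange them on the cycles of their union, one cycle at a time, in the order of their smallest rows.

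A cycle consists of two arcs from its smallest row to its largest row. Each of its columns spans the interval between its two neighboring rows. By the mountain climbing theorem \cite{Whittaker}, two climbers on piecewise linear arcs with the same lowest start and highest end can reach the end while staying at equal heights. So there is a sequence of pairs of columns, one on each arc, with intersecting intervals. It begins next to the smallest row and ends next to the largest, and each step moves one column to a neighbor along its arc.

For such a pair $j<j'$, call \emph{inner} the rows of the cycle that lie between $j$ and $j'$ on the side of the smallest row. Let $\xi$ agree with $\tau$ on the inner rows and on the earlier cycles, and with $\sigma$ elsewhere. Let $\xi'$ make the opposite choices. One of these two maps hits $j$ twice and misses $j'$, and the other hits $j'$ twice and misses $j$. In the former, move the larger neighbor $r$ of $j$ to $j'$. In the latter, move the smaller neighbor $r'$ of $j'$ to $j$. This turns $\xi,\xi'$ into permutations $\rho,\rho'$. Since $r'\le r$, TP2 gives
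\[\mu(\rho)\mu(\rho')\ge\mu(\sigma)\mu(\tau).\]
Between two cycles we also record the pair obtained by exchanging the completed cycles, for which equality holds.

The permutations $\rho$ form a path from $\sigma$ to $\tau$, changing in at most three rows at a time. Assign to $(\sigma,\tau)$ the first pair $(\rho,\rho')$ with $\rho\notin\Omega$, so that $\rho\in\partial\Omega$. From this pair and the two moved rows we recover $\xi$ and $\xi'$. These determine the cycles, the current cycle and its inner rows, and hence $(\sigma,\tau)$. For a pair between cycles, the number of completed cycles suffices. So the assignment is at most $2n^2$-to-one. Summing over $(\sigma,\tau)$ proves the lemma.
\end{proof}

A threshold on a range of length $X$ has Fourier norm $O(\log X)$, a fact that Gopalan, Kane and Meka \cite{GKM} used to derandomize halfspaces. We need an explicit version with few frequencies.

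\begin{lemma}\label{l:fourier}
Given $X\ge2$ and $\delta>0$, one can compute a trigonometric polynomial within $\delta$ of $\sign(y)$ for $1\le|y|\le X$. The running time, the number of terms and the sum of the absolute values of the coefficients are polynomial in $\log X$ and $1/\delta$.
\end{lemma}
\begin{proof}
Let $g(x)=\sign(x)\min(1,(2-|x|)_+)$ and $w(x)=g(x)-g(2x)$. The function $w$ is continuous, piecewise linear and supported in $[-2,2]$. With $k=\lceil\log_2X\rceil$, we have $\sign(y)=\sum_{m=0}^kw(y/2^m)$ on the stated range.

For a prime $\ell\ge5$, let $w_\ell(x)=\sum_{u\in\mathbb Z}w(x+u\ell)$, so that $|w_\ell|\le1$. If $w_\ell(x)\ne w(x)$, then $\ell$ divides a nonzero integer at distance less than $2$ from $x$. For $|x|\le X$ this happens for at most $4(k+2)$ primes. Replace $w$ by the average of $w_\ell$ over the first $\lceil16(k+2)^2/\delta\rceil$ primes $\ell\ge5$. This changes the sum by at most $\delta/2$. The $u$-th Fourier coefficient of $w_\ell$ is $O(\ell/u^2)$, so truncating at $|u|=O(\ell k/\delta)$ costs at most another $\delta/2$.
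\end{proof}

\section{Applications}\label{s:app}

Each of the following quantities can be computed deterministically, in time polynomial in the length of the input and in $1/\epsilon$.

\begin{enumerate}
\item \emph{Tests with product scores.} Theorem \ref{t:main} gives relative error $\epsilon$ for Pearson's test, Spearman's test with ties, tests for trend, and the linear-by-linear association test for tables with fixed margins. Replacing $V$ by $-V$ gives the lower tail, and adding two tails gives a two-sided p-value.

\item \emph{Convex discrepancies.} For sorted $U,V$ and convex $\varphi$, the scores $-\varphi(U_r-V_j)$ are Monge. So we obtain the lower tail of $\sum_r\varphi(U_r-V_{\sigma(r)})$ with relative error $\epsilon$. Spearman's footrule is an example.

\item \emph{Truncated data.} Suppose that only permutations with $a_r\le\sigma(r)\le b_r$ are allowed, where $a_r$ and $b_r$ are nondecreasing. This is the monotone case of Diaconis, Graham and Holmes \cite{DGH}. The scores
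\[Y(r,j)-C\big((a_r-j)_++(j-b_r)_+\big)\]
are Monge if $Y$ is. For $C>n\max|Y|+|t|$, their tail event at $t$ is the set of allowed permutations with $Y(\sigma)\ge t$. Dividing by the same count for $Y=0$ and $t=0$ gives the restricted p-value with relative error $\epsilon$.

\item \emph{Conditioning on a rare selection.} Let $Y$ have Monge scores, with $p>0$, and let $Y_1,\dots,Y_k$ be arbitrary rational scores, with $k$ fixed. Then
\[\Prob\big(Y_1(\sigma)\ge t_1,\dots,Y_k(\sigma)\ge t_k\mid Y(\sigma)\ge t\big)\]
can be computed with additive error $\epsilon$, however small $p$ is. It equals the expectation defining $\vartheta_\beta$, with the $k$ indicators inserted, divided by $\vartheta_\beta\ge0.08/n^5$. Lemma \ref{l:fourier} expands the indicators, and Theorem \ref{t:engine} accepts the resulting phases.
\end{enumerate}

\section{Conservative p-values without sampling}\label{s:cons}

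Conservative p-values obtained by sampling, such as those of \cite{Droz}, are random and cannot fall below the reciprocal of the number of samples. A relative guarantee removes both limitations.

\begin{theorem}
For Monge scores, one can compute deterministically, in time polynomial in the length of the input and in $1/\epsilon$, a number $\bar p$ with $p\le\bar p\le(1+\epsilon)p$. At every level $\alpha$, the test that rejects when $\bar p\le\alpha$ is valid. It rejects whenever the exact test rejects at level $\alpha/(1+\epsilon)$.
\end{theorem}
\begin{proof}
Run Algorithm \ref{a:main} with accuracy $\epsilon/3$, and return $\bar p=\min(1,\hat p/(1-\epsilon/3))$. Under the null hypothesis, $\Prob(\bar p\le\alpha)\le\Prob(p\le\alpha)\le\alpha$.
\end{proof}

\section{Conclusions}

The p-value of the permutation test based on Pearson's correlation coefficient can be approximated to any relative accuracy in deterministic polynomial time, uniformly over all data and all tails. We made no attempt to reduce the exponent, and finding a practical algorithm with the same guarantee is a natural next step. Our proof does not extend to arbitrary score matrices, where a deterministic scheme would also approximate every $0$-$1$ permanent.

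We end with the question of \cite{Droz} on whether the covariance between two cyclically shifted samples is always negative. It is not. Take $U=V=(0,0,1,1,2,2)$ and $t=10$, so that $p=1/90$. Two samples both reach $t$ only if the shift is by three places and the arrangement has period three. Given that the first sample reaches $t$, this has probability $\frac15\cdot\frac6{90}=\frac1{75}>p$.

\begin{thebibliography}{99}\small
\bibitem{BS} M. Bachmayr, R. Schneider. Iterative methods based on soft thresholding of hierarchical tensors. \emph{Found. Comput. Math.} 17, 2017.
\bibitem{BBL} J. Borcea, P. Br\"and\'en, T. Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.} 22, 2009.
\bibitem{Chen} L. Chen, B. Ma, Y. Mao, G. Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067.
\bibitem{Csikvari} P. Csikv\'ari. Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems. \emph{J. Eur. Math. Soc.} 19, 2017.
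\bibitem{DGH} P. Diaconis, R. Graham, S. Holmes. Statistical problems involving permutations with restricted positions. In \emph{State of the Art in Probability and Statistics}, IMS, 2001.
\bibitem{DJ} D. Dong, V. Jain. A deterministic $(1+\varepsilon)^n$ approximation for the permanent of a nonnegative matrix. arXiv:2609.11049.
\bibitem{Droz} J.-M. Droz. Fast computation of p-values for the permutation test based on Pearson's correlation coefficient and other statistical tests. arXiv:1807.10046.
\bibitem{DJM} M. Dyer, M. Jerrum, H. M\"uller. On the switch Markov chain for perfect matchings. \emph{J. ACM} 64, 2017.
\bibitem{Finner} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1992.
\bibitem{Garding} L. G\aa rding. An inequality for hyperbolic polynomials. \emph{J. Math. Mech.} 8, 1959.
\bibitem{Golikov} N. Golikov, V. Sukhov, G. Korotkevich, A. Sergushichev. Hash-augmented adaptive multilevel splitting Monte Carlo algorithm for accurate estimation of two-sample permutation test p-values. arXiv:2607.12853.
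\bibitem{GKM} P. Gopalan, D. Kane, R. Meka. Pseudorandomness via the discrete Fourier transform. \emph{SIAM J. Comput.} 47, 2018.
\bibitem{GKMSVV} P. Gopalan, A. Klivans, R. Meka, D. \v Stefankovi\v c, S. Vempala, E. Vigoda. An FPTAS for \#Knapsack and related counting problems. \emph{FOCS}, 2011.
\bibitem{He} H. He, K. Basu, Q. Zhao, A. Owen. Permutation p-value approximation via generalized Stolarsky invariance. arXiv:1603.02757.
\bibitem{HL} O. Heilmann, E. Lieb. Theory of monomer-dimer systems. \emph{Comm. Math. Phys.} 25, 1972.
\bibitem{JSV} M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM} 51, 2004.
\bibitem{KK} B. Kalantari, L. Khachiyan. On the complexity of nonnegative-matrix scaling. \emph{Linear Algebra Appl.} 240, 1996.
\bibitem{KLM} S. Kudria, J. Luo, M. Majid. Subexponential approximation of the permanent in deterministic polynomial time. arXiv:2609.10516.
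\bibitem{Lelarge} M. Lelarge. Counting matchings in irregular bipartite graphs and random lifts. \emph{SODA}, 2017.
\bibitem{Oseledets} I. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} 33, 2011.
\bibitem{Segal} B. Segal, T. Braun, M. Elliott, H. Jiang. Fast approximation of small p-values in permutation tests by partitioning the permutations. arXiv:1605.03992.
\bibitem{TW} K. Temme, P. Wocjan. Efficient computation of the permanent of block factorizable matrices. arXiv:1208.6589.
\bibitem{Vandin} F. Vandin, A. Papoutsaki, B. Raphael, E. Upfal. Accurate computation of survival statistics in genome-wide studies. arXiv:1309.4286.
\bibitem{Whittaker} J. Whittaker. A mountain-climbing problem. \emph{Canad. J. Math.} 18, 1966.
\bibitem{Yi} Z. Yi. Diffuse Gaussian truncation for deterministic approximate counting. arXiv:2609.04079.
\end{thebibliography}

\end{document}
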